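# ON ABSTRACT MONOTONICITY AND ONE-SIDED SOBOLEV BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the set of concave quadratic functions $\langle b,\cdot\rangle-a|\cdot|^2$ on $\mathbb R^n$, call $a$ the opening, and let $\Omega\subset\mathbb R^n$ be open and convex. We show that $L$-monotonicity and $L$-subdifferentiability on $\Omega$, which are global properties, are governed by local one-sided bounds on derivatives. Suppose that the symmetric gradient of a locally integrable field $v$ is bounded below by $-\mu I$, where $\mu$ is a finite nonnegative measure. We prove that, for every $\lambda>0$, the field $v+\lambda\,\mathrm{id}$ is monotone outside a set of measure at most $C_n\mu(\Omega)/\lambda$. The positive part of the symmetric gradient does not enter the estimate. For $1<p\le\infty$, it follows that $v$ is almost everywhere the gradient field of an $L$-monotone operator with opening in $L^p$ if and only if the negative part of its symmetric gradient is in $L^p$. For a continuous function and $p>\max\{1,n/2\}$, we also prove that the maximal abstract subgradients exist almost everywhere and have opening in $L^p$ if and only if the negative part of the Hessian is in $L^p$. Examples show that the rate $1/\lambda$ is optimal and that the corresponding norm estimates fail for smaller $p$.

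*2020 Mathematics Subject Classification.* 47H05; 52A01; 49J52; 46E35; 49Q22.

*Key words and phrases.* Abstract convexity, abstract monotonicity, maximal elements, hypomonotone operators, Hajłasz inequality, optimal transport.

## 1. Introduction

In abstract convexity, linear functions are replaced by another set $L$ of elementary functions [19]. The corresponding monotone operators were introduced by Levin [14]. Burachik and Rubinov [3] asked which properties of classical monotone operators survive in this setting, and how abstract subdifferentials can be described by their maximal elements. Their main example, [3, Examples 3.5, 3.6 and 4.1], is the set of concave parabolas. It is important because every lower semicontinuous function on a compact set is an upper envelope of such parabolas. Later work has dealt with calculus rules and maximality [8], with subdifferentials for the quadratic family [21], and with maximal subgradients [11].

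Two basic tools of the classical theory are the derivative tests on a convex domain. A field is monotone exactly when its symmetric gradient is nonnegative, and a function is convex exactly when its Hessian is nonnegative. In this paper we find the counterparts of both tests for the quadratic family in $\mathbb R^n$.

Our first aim concerns operators. An element of the quadratic family is determined by its gradient at a point and by its opening. A single-valued $L$-monotone operator therefore amounts to a field $v$ and a function $g\ge0$ such that

$$\langle v(x)-v(y),x-y\rangle\ge-\big(g(x)+g(y)\big)|x-y|^2. \tag{1.1}$$

Let $v$ be locally integrable on an open convex set, and let $1<p\le\infty$. We prove that (1.1) holds almost everywhere for some $g\in L^p$ if and only if the symmetric gradient satisfies $Ev\ge-hI$ for some $h\in L^p$ (Theorem 3.2). This follows from an endpoint result, Theorem 3.1: if $Ev\ge-\mu I$ for a finite nonnegative measure $\mu$, then $v+\lambda\,\mathrm{id}$ agrees with a monotone operator outside a set of measure at most $C_n\mu(\Omega)/\lambda$. The constants do not depend on the domain.

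The closest earlier results are two-sided. They include Hajłasz's pointwise characterization of Sobolev functions [13], Lipschitz truncation [1], and the estimates of the left-hand side of (1.1) for fields of bounded deformation [2]; see [12] for a link between bounded deformation and abstract monotonicity. These results use the size of the whole gradient or of the whole symmetric gradient. Inequality (1.1) is also used as a hypothesis in uniqueness theorems for differential equations [17]. To our knowledge, it had not been characterized for $p<\infty$.

The two-sided proofs do not adapt. They compare $v(x)$ and $v(y)$ through many intermediate points, whereas a lower bound on $Ev$ can be integrated only along the segment $[x,y]$. Averages over segments do not obey the required estimate. For example, $h=\delta^{-1}\mathbf 1_{B(0,\delta)}$ has average $1/|x|$ over $[-x,x]$ when $|x|>\delta$, although $\|h\|_p\to0$ as $\delta\to0$ for $p<n$.

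Our second aim concerns maximal elements. Let $\Theta_f(x)$ be the least opening of an abstract subgradient of $f$ at $x$. For continuous $f$ on an open convex set and $p>\max\{1,n/2\}$, we prove that $\Theta_f\in L^p$ if and only if $D^2f\ge-hI$ for some $h\in L^p$ (Theorem 4.1). When the whole Hessian is in $L^p$, the bound on $\Theta_f$ goes back to Calderón and Zygmund [5]. The function $\Theta_f$ is also estimated in elliptic regularity theory [4, 15], where uniform ellipticity controls the positive eigenvalues by the negative ones. No such control is available here.

Both proofs select an extremal opening $g$ and study the segments whose endpoints give equality. We regard the opening as an additional coordinate. Abstract monotonicity then prevents these segments from crossing, and gives a lower bound for the volume that they sweep. The Jacobian computation is modeled on McCann's displacement convexity [16]. Symmetric transport problems were associated with vector fields, for a different cost, by Ghoussoub and Moameni [10]. The argument for functions is related to the disintegration of Lebesgue measure along the faces of a convex function [6].

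Section 2 fixes notation and recalls the standard facts that we use. Section 3 treats operators and gives an application to flows. Section 4 treats abstract subdifferentials and their maximal elements.

## 2. Basic notation and definitions

Throughout, $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and $|A|$ is the Lebesgue measure of $A$. We identify a symmetric matrix $S$ with its bilinear form $S(\xi,\eta)$. For points $x,y$ we write $x_s:=(1-s)x+sy$. Put

$$L:=\{l:\ l(z)=\langle b,z\rangle-a|z|^2,\ b\in\mathbb R^n,\ a\ge0\}.$$

The number $a$ is the *opening* of $l$. An operator $T:\Omega\rightrightarrows L$ is *$L$-monotone* if

$$l(x)+l'(x')-l(x')-l'(x)\ge0\qquad\text{whenever } l\in Tx,\ l'\in Tx'. \tag{2.1}$$

Given $v:\Omega\to\mathbb R^n$ and $g:\Omega\to[0,\infty)$, let $l_x$ be the element of $L$ with opening $g(x)$ and $\nabla l_x(x)=v(x)$. Thus $b=v(x)+2g(x)x$. Expanding (2.1) shows that $x\mapsto l_x$ is $L$-monotone exactly when (1.1) holds. We call a measurable $g\ge 0$ an *opening for $v$* if (1.1) holds for all $x,y$ outside a null set.

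For $v\in L^1_{\rm loc}(\Omega;\mathbb R^n)$, let $Ev:=\frac12(Dv+Dv^T)$ in the sense of distributions. For a nonnegative measure or function $\mu$, the inequality $Ev\ge-\mu I$ means that $Ev(e,e)+\mu\ge0$ for every unit vector $e$. The inequality $D^2f\ge-\mu I$ has the same meaning.

We call a map *countably Lipschitz* if its domain is, up to a null set, a countable union of Borel sets on each of which the map is Lipschitz. Its derivative is defined almost everywhere, at density points of these sets. We use the following standard facts.

$(F_1)$ *Kantorovich duality* [20, Section 1.6]. Let $K\subset\mathbb R^n$ be compact and let $\kappa$ be continuous on $K\times K$. There are a measure $\pi$ on $K\times K$, with both marginals equal to Lebesgue measure on $K$, and continuous functions $\varphi,\psi$ such that $\varphi(x)+\psi(y)\ge\kappa(x,y)$, with equality on $\operatorname{supp}\pi$. If $\kappa$ is symmetric, averaging allows us to take $\pi$ symmetric and $\varphi=\psi$.

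$(F_2)$ *Alexandrov's theorem* [18, Chapter 13], [9, 3.1.8]. A finite supremum $g$ of functions with uniformly bounded first and second derivatives on a convex set is Lipschitz and semiconvex. Its gradient is continuous on the set of interior points of differentiability, and is countably Lipschitz. Almost everywhere, $g$ has a second order Taylor expansion, whose symmetric matrix $D^2g$ is the derivative of $\nabla g$.

$(F_3)$ *Area formula* [9, 3.2.5]. Let $\Psi$ be Lipschitz on each of countably many Borel sets with union $A\subset\mathbb R^m$, with values in $\mathbb R^m$. If every value is taken at most $k$ times, then $\int_A(u\circ\Psi)\,|\det D\Psi|\le k\int u$ for every Borel function $u\ge0$.

## 3. Abstract monotonicity

Put $C_n:=2+n\,2^{2+n/2}$. The main results of this section are the following.

**Theorem 3.1.** *Let $v\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ satisfy $Ev\ge-\mu I$, where $\mu$ is a finite nonnegative measure on $\Omega$. For every $\lambda>0$ there is a measurable set $G\subset\Omega$ such that*

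$$|\Omega\setminus G|\le\frac{C_n\,\mu(\Omega)}{\lambda}$$

*and $v+\lambda\,\mathrm{id}$ is monotone on $G$. In particular, on $G$ this field is a selection of a maximal monotone operator on $\mathbb R^n$.*

**Theorem 3.2.** *Let $v\in L^1_{\rm loc}(\Omega;\mathbb R^n)$ and $1<p\le\infty$. The following statements are equivalent.*

(a) *$Ev\ge-hI$ for some nonnegative $h\in L^p(\Omega)$.*

(b) *$v$ has an opening $g\in L^p(\Omega)$.*

*Given $g$, one can take $h=2g$. Given $h$, one can choose $g$ with $\|g\|_p\le C_{n,p}\|h\|_p$, where $C_{n,p}:=4\big(C_n/(1-2^{1-p})\big)^{1/p}$ for $p<\infty$ and $C_{n,\infty}:=1/2$.*

We first treat smooth fields. In Sections 3.1–3.3, $K$ is a compact convex set with nonempty interior, and $v$ is smooth in a neighborhood of $K$. We put

$$h(x):=\max\Big\{0,\ \max_{|e|=1}\big(-Ev(x)(e,e)\big)\Big\},\qquad c(x,y):=-\frac{\langle v(x)-v(y),x-y\rangle}{|x-y|^2}.$$

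Integration along a segment gives

$$c(x,y)\le\int_0^1h(x_s)\,ds\qquad(x,y\in K,\ x\ne y). \tag{3.1}$$

### 3.1. Partners

In this subsection $g:K\to(0,\infty)$ is any function satisfying

$(A_1)$ $g(x)+g(y)\ge c(x,y)$ for all distinct $x,y\in K$;

$(A_2)$ $g\ge h$ on $K$.

Condition $(A_1)$ is (1.1). By $(A_2)$,

$$S_x:=Ev(x)+2g(x)I\ge g(x)I. \tag{3.2}$$

We say that $y\ne x$ is a *partner* of $x$ if equality holds in $(A_1)$. We call $x$ *regular* if $x\in\operatorname{int}K$ and $g$ is differentiable at $x$.

On $\mathbb R^n\times\mathbb R\times\mathbb R^n\times\mathbb R$ consider the quadratic form and the projection

$$q(x,t,b,a):=\langle x,b\rangle-ta,\qquad \Pi(x,t,b,a):=(x,a).$$

Let $[\cdot,\cdot]$ be the symmetric bilinear form with $[U,U]=q(U)$. Orthogonality below refers to this form. We repeatedly use the fact that

$$q=0\quad\text{on }\ker\Pi. \tag{3.3}$$

The pair $(x,l_x)$ is represented by

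$$Z(x):=\big(x,\ |x|^2,\ v(x)+2g(x)x,\ g(x)\big).$$

Direct calculation gives

$$q\big(Z(x)-Z(y)\big)=|x-y|^2\big(g(x)+g(y)-c(x,y)\big)\ge0 \tag{3.4}$$

for $x\neq y$. At a regular point it also gives

$$q\big(DZ(x)\xi\big)=S_x(\xi,\xi). \tag{3.5}$$

**Lemma 3.1.** *Assume $(A_1)$ and $(A_2)$. Let $x$ be a regular point with a partner $y$, and put $N:=Z(y)-Z(x)$.*

(a) *$q(N)=0$, and $N$ is orthogonal to the range of $DZ(x)$.*

(b) *The point $y$ is the only partner of $x$.*

(c) *The square matrix $\big(\Pi DZ(x),\,\Pi N\big)$ has determinant of absolute value at least $g(x)$.*

(d) *If $y$ is also regular, then*

$$2\,[DZ(x)\xi,DZ(y)\eta]=|x-y|^2\,c_{xy}(x,y)(\xi,\eta), \tag{3.6}$$

*and the mixed Hessian $c_{xy}(x,y)$ is invertible.*

*Proof.* (a) By (3.4), the function $x'\mapsto q(Z(x')-Z(y))$ attains its minimum value $0$ at $x$. Its derivative there vanishes.

For the next two parts, put $d:=y-x$ and $V:=(0,0,2x,1)$. Then

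$$q(V)=0,\qquad [V,DZ(x)\xi]=0,\qquad [V,N]=-\tfrac12|d|^2,\qquad \Pi V=(0,1).$$

(b) Let $y_1,y_2$ be partners of $x$, with corresponding vectors $d_i$ and $N_i$. The vector

$$U:=\frac{N_1}{|d_1|^2}-\frac{N_2}{|d_2|^2}$$

is orthogonal to $V$ and to the range of $DZ(x)$. Its first component is $\xi:=d_1/|d_1|^2-d_2/|d_2|^2$. For a suitable $t$ we have $U-DZ(x)\xi-tV\in\ker\Pi$. Hence (3.3) and (3.5) give $q(U)+S_x(\xi,\xi)=0$. On the other hand, since $q(N_i)=0$,

$$q(U)=\frac{q(N_1-N_2)}{|d_1|^2|d_2|^2}=\frac{q(Z(y_1)-Z(y_2))}{|d_1|^2|d_2|^2}\ge0.$$

By (3.2), $\xi=0$. Therefore $d_1=d_2$.

(c) Choose $t$ with $N-DZ(x)d-tV\in\ker\Pi$. The matrix $(\Pi DZ(x),\Pi V)$ has determinant $1$, so the determinant in question is $t$. By (3.3), $S_x(d,d)+t|d|^2=0$. Now use (3.2).

(d) The equality in (3.4) is algebraic, and (3.6) involves only the values and first derivatives of $g$ at $x$ and $y$. We may therefore replace $g$ near these points by its first order Taylor polynomials, and take the mixed derivative of that equality. The factor $g(x)+g(y)-c(x,y)$ vanishes at the given pair together with its first derivatives. This gives (3.6).

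Suppose that the left-hand side of (3.6) vanishes for some $\eta$ and all $\xi$. By (c), there are $\xi$ and $t$ with $DZ(y)\eta-DZ(x)\xi-tN\in\ker\Pi$. Applying (a) at both points and using (3.3), we obtain $S_y(\eta,\eta)+S_x(\xi,\xi)=0$. Hence $\eta=0$. $\square$

### 3.2. An extremal opening

Fix $\lambda>0$ and put $g_0:=\max\{\lambda,h\}$. We construct an opening $g\ge g_0$ for which the points with $g>g_0$ are matched with their partners in a measure preserving way. It is obtained by minimizing $\int_Kg$, in the dual form $(F_1)$.

**Lemma 3.2.** *There are a Lipschitz semiconvex function $g\ge g_0$ satisfying $(A_1)$, a Borel set $D$ of regular points, a countably Lipschitz involution $\tau:D\to D$, and a Borel function $\rho:D\to[0,1]$ with the following properties.*

(a) *For every $x\in D$, the point $\tau(x)$ is the partner of $x$.*

(b) *$|\{g>g_0\}|\le\int_D\rho$.*

(c) *$|\det D\tau|\ge\rho$ almost everywhere in $D$.*

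(d) *For almost every $x\in D$, the form*

$$H(\xi,\xi'):=2\,[DZ(x)\xi,\ DZ(\tau(x))D\tau(x)\xi']$$

*is symmetric and positive semidefinite.*

*Proof.* By (3.1) and the uniform continuity of $h$, there is $\delta>0$ such that

$$c(x,y)<h(x)+\lambda\le g_0(x)+g_0(y)\qquad\text{for }0<|x-y|\le\delta. \tag{3.7}$$

Thus $\kappa(x,y):=(c(x,y)-g_0(x)-g_0(y))_+$, extended by zero on the diagonal, is continuous and symmetric. Take a symmetric $\pi$ and $\varphi=\psi$ as in $(F_1)$. Since $2\varphi(x)\ge\kappa(x,x)=0$, the function $g:=g_0+\varphi$ satisfies $g\ge g_0$. It also satisfies $(A_1)$ and $(A_2)$. Every pair in $\operatorname{supp}\pi\cap\{\kappa>0\}$ is a pair of partners.

Choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$ and equals $1$ on $[\delta,\infty)$. Put $\tilde c(x,y):=\chi(|x-y|)c(x,y)$. We claim that

$$g(x)=\max\Big\{g_0(x),\ \max_{y\in K}\big(\tilde c(x,y)-g(y)\big)\Big\}. \tag{3.8}$$

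The inequality $\ge$ follows from $(A_1)$ and $g>0$. Conversely, suppose that $\varphi(x)>0$. The support of $\pi$ projects onto $K$, so it contains a pair $(x,y)$. Then $\kappa(x,y)>0$, and $y$ is a partner of $x$ with $|x-y|>\delta$. This proves (3.8). In view of the definition of $h$, fact $(F_2)$ applies to $g$.

By (3.7), the set of pairs of partners is compact. Let $D$ be the set of regular points having a regular partner, and let $\tau(x)$ be that partner. It is unique by Lemma 3.1(b). Compactness and uniqueness show that the partner depends continuously on the regular point. Hence $D$ is Borel and $\tau$ is a continuous involution of $D$.

Let $\pi'$ be the restriction of $\pi$ to $\{\kappa>0\}$. It is symmetric, and its marginals have a common density $\rho\le1$. We have $\rho=1$ almost everywhere on $\{\varphi>0\}$. Almost every point of $K$ is regular, so $\pi'$ is concentrated on the graph of $\tau$. Consequently $\rho$ vanishes almost everywhere outside $D$, and $\tau$ preserves $\rho\,dx$. This gives (a) and (b).

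For $x\in D$, the function $g-c(\cdot,\tau(x))$ has a local minimum at $x$. Therefore

$$\nabla g(x)=\nabla_xc(x,\tau(x)). \tag{3.9}$$

By Lemma 3.1(d) and the implicit function theorem, $\tau(x)$ is locally on $D$ a smooth function of $(x,\nabla g(x))$. So $\tau$ is countably Lipschitz by $(F_2)$. If $F$ is a Borel set on which $\tau$ is Lipschitz, then

$$\int_F\rho=\int_{\tau(F)}\rho\le|\tau(F)|=\int_F|\det D\tau|.$$

This proves (c).

Finally, differentiate (3.9) and use (3.6). For almost every $x\in D$ we get

$$H=|x-\tau(x)|^2\,\big(D^2g(x)-c_{xx}(x,\tau(x))\big).$$

This form is symmetric. It is positive semidefinite by the local minimum property, which proves (d). $\square$

### 3.3. The volume swept by the segments

Keep the objects of Lemma 3.2. For $x\in D$ and $s\in[0,1]$, write

$$y=\tau(x),\qquad Z_s=(1-s)Z(x)+sZ(y),\qquad g_s=(1-s)g(x)+sg(y).$$

Define

$$\Psi(x,s):=\Pi Z_s=(x_s,g_s)\in K\times[\lambda,\infty),\qquad J(x,s):=\det D\Psi(x,s).$$

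**Proposition 3.1.** *The map $\Psi$ takes each value at most twice on $D\times(0,1)$. For almost every $x\in D$ and all $s\in(0,1)$,*

$$|J(x,s)|\ge2^{-n/2}\rho(x)\Big((1-s)g(x)^{1/n}+s\,g(y)^{1/n}\Big)^n. \tag{3.10}$$

*Proof.* Since $q(Z(x)-Z(y))=0$, for every vector $U$ we have

$$q(Z_s-U)=(1-s)\,q(Z(x)-U)+s\,q(Z(y)-U). \tag{3.11}$$

Suppose that $\Psi(x,s)=\Psi(x',s')$, and use primes for the objects associated with $x'$. By (3.3), $q(Z_s-Z'_{s'})=0$. Applying (3.11) to both segments expresses this number as a combination, with positive coefficients, of the four nonnegative numbers

$$q(Z(z)-Z(z')),\qquad z\in\{x,y\},\ z'\in\{x',y'\}.$$

All four must vanish. In particular, $x'$ is either $x$ or a partner of $x$. Hence $x'\in\{x,y\}$ by Lemma 3.1(b). In either case $s'$ is determined by the point $x_s$. This proves the first assertion.

Fix a point $x$ at which $\tau$ has a derivative and Lemma 3.2(c),(d) hold. Put

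$$N:=Z(y)-Z(x),\qquad P_0:=DZ(x),\qquad P_1:=DZ(y)D\tau(x).$$

Then

$$J(x,s)=\det\big((1-s)\Pi P_0+s\Pi P_1,\ \Pi N\big),$$

and we use this formula also for $s=0,1$. Lemma 3.1(c), applied at $x$ and at $y$, gives

$$|J(x,0)|\ge g(x)\ge\rho(x)g(x),\qquad |J(x,1)|\ge|\det D\tau(x)|\,g(y)\ge\rho(x)g(y). \tag{3.12}$$

Since $J(x,0)\neq0$, there is an $n\times n$ matrix $M$ such that $\Pi P_1=\Pi P_0M$ modulo multiples of $\Pi N$. If $\omega_1,\dots,\omega_n$ are its complex eigenvalues, then

$$J(x,s)=J(x,0)\prod_{i=1}^n(1-s+s\omega_i). \tag{3.13}$$

We claim that $\operatorname{Re}\omega_i\ge0$. Let $M\zeta=\omega\zeta$ with $\zeta\in\mathbb C^n\setminus\{0\}$ and $\omega\ne0$, and extend all forms bilinearly. For some $t\in\mathbb C$, the real and imaginary parts of

$$U:=P_1\zeta-\omega P_0\zeta-tN$$

belong to $\ker\Pi$. So $[U,\bar U]=0$ by (3.3). The vector $N$ is orthogonal to itself and to the ranges of $P_0$ and $P_1$. Put $\eta:=D\tau(x)\zeta$. Using (3.5) and the symmetry of $H$, we obtain

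$$0=S_y(\eta,\bar\eta)+|\omega|^2S_x(\zeta,\bar\zeta)-(\operatorname{Re}\omega)\,H(\zeta,\bar\zeta).$$

The sum of the first two terms is positive and $H(\zeta,\bar\zeta)\ge0$. This proves the claim.

It follows that $|1-s+s\omega_i|\ge2^{-1/2}(1-s+s|\omega_i|)$. The geometric mean is superadditive, so (3.13) yields

$$|J(x,s)|^{1/n}\ge2^{-1/2}\Big((1-s)|J(x,0)|^{1/n}+s|J(x,1)|^{1/n}\Big).$$

Together with (3.12), this is (3.10). $\square$

**Proposition 3.2.** *For every $\lambda>0$ there is a compact set $G\subset K$ such that $v+\lambda\,\mathrm{id}$ is monotone on $G$ and $|K\setminus G|\le C_n\lambda^{-1}\int_Kh$.*

*Proof.* Use the preceding construction. For $x\in D$ put

$$\gamma:=g(x)+g(y),\qquad m:=(1-s)g(x)^{1/n}+s\,g(y)^{1/n}.$$

We have $\gamma\ge g_s$, $\ \gamma^{1-1/n}m\ge g_s$, and $m\ge\lambda^{1/n}$. Hence

$$\gamma\,m^n=\gamma^{1/n}\,\big(\gamma^{1-1/n}m\big)\,m^{n-1}\ge\lambda^{1-1/n}g_s^{\,1+1/n}. \tag{3.14}$$

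Since $x$ and $y$ are partners, (3.1) gives $\gamma\le\int_0^1h(x_s)\,ds$. By (3.10), (3.14) and $(F_3)$,

$$\begin{aligned}
\int_D\rho&\le\int_D\int_0^1\frac{h(x_s)\rho(x)}{\gamma}\,ds\,dx\\
&\le2^{n/2}\lambda^{1/n-1}\int_D\int_0^1h(x_s)\,g_s^{-1-1/n}\,|J(x,s)|\,ds\,dx\\
&\le2^{1+n/2}\lambda^{1/n-1}\int_Kh\ \int_\lambda^\infty a^{-1-1/n}\,da
=\frac{n\,2^{1+n/2}}{\lambda}\int_Kh .
\end{aligned}$$

Let $G:=\{g=\lambda\}$. Its complement in $K$ is contained in $\{g>g_0\}\cup\{h>\lambda\}$. By Lemma 3.2(b),

$$|K\setminus G|\le\frac{1+n\,2^{1+n/2}}{\lambda}\int_Kh.$$

By $(A_1)$, the field $v+2\lambda\,\mathrm{id}$ is monotone on $G$. Replacing $\lambda$ by $\lambda/2$ completes the proof. $\square$

### 3.4. Nonsmooth fields

*Proof of Theorem 3.1.* Exhaust $\Omega$ by an increasing sequence of compact convex sets $K_k$ whose interiors are nonempty and cover $\Omega$. Let $v_k$ be a mollification of $v$ at a scale smaller than $1/k$ and than the distance from $K_k$ to the complement of $\Omega$. The function $h_k$ associated with $v_k$ is at most the corresponding mollification of $\mu$. Thus $\int_{K_k}h_k\le\mu(\Omega)$.

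Proposition 3.2 provides sets $G_k\subset K_k$. After passing to a subsequence, $\mathbf 1_{G_k}$ converges weakly* in $L^\infty(\Omega)$ to a function $u$ with

$$0\le u\le1,\qquad \int_\Omega(1-u)\le C_n\mu(\Omega)/\lambda.$$

Let $F(x,y)$ be the negative part of $\langle v(x)-v(y),x-y\rangle+\lambda|x-y|^2$, and define $F_k$ in the same way from $v_k$. Then $F_k\to F$ in $L^1_{\rm loc}(\Omega\times\Omega)$, and $F_k=0$ on $G_k\times G_k$. Testing with products shows that $\mathbf 1_{G_k}(x)\mathbf 1_{G_k}(y)$ converges weakly* to $u(x)u(y)$. Therefore $F(x,y)u(x)u(y)=0$ almost everywhere.

Let $G$ be the set of Lebesgue points of $v$ at which $\{u>0\}$ has density one. Then $F=0$ everywhere on $G\times G$, and $|\Omega\setminus G|\le\int_\Omega(1-u)$. The last assertion of the theorem follows from Zorn's lemma. $\square$

*Proof of Theorem 3.2.* Assume (b). For a unit vector $e$ and $t>0$, inequality (1.1) gives

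$$t^{-1}\langle v(x+te)-v(x),e\rangle\ge-g(x)-g(x+te)$$

for almost every $x$ with $x,x+te\in\Omega$. Letting $t\to0$ in the sense of distributions gives $Ev\ge-2gI$.

Assume (a). If $p=\infty$, then $v+\|h\|_\infty\mathrm{id}$ is monotone on its Lebesgue points, and $g=\|h\|_\infty/2$ is an opening.

Let $p<\infty$. For $k\in\mathbb Z$, apply Theorem 3.1 to $v+2^k\mathrm{id}$, with $\mu=(h-2^k)_+dx$ and $\lambda=2^k$. We obtain a set $G_k$ on which $v+2^{k+1}\mathrm{id}$ is monotone, and

$$|\Omega\setminus G_k|\le C_n2^{-k}\int_{\{h>2^k\}}h.$$

Define $g(x):=\sup\{2^{k+2}:x\notin G_k\}$, with $\sup\emptyset=0$. Then

$$\int_\Omega g^p\le4^pC_n\int_\Omega h\sum_{k:\,2^k<h}2^{k(p-1)}\le\frac{4^pC_n}{1-2^{1-p}}\int_\Omega h^p.$$

In particular, $g$ is finite almost everywhere. If $g(x)$ and $g(y)$ are finite, then $x,y\in G_k$ whenever $2^{k+2}>\max\{g(x),g(y)\}$. Hence

$$\langle v(x)-v(y),x-y\rangle\ge-\max\{g(x),g(y)\}\,|x-y|^2,$$

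which implies (1.1). $\square$

**Example 3.1.** Let $\Omega=(-1,1)^n$ and $v(x)=-\operatorname{sign}(x_1)e_1$, where $x_1$ denotes the first coordinate. The hypothesis of Theorem 3.1 holds with $\mu(\Omega)=2^n$. Let $\bar x$ be the reflection of $x$ in $\{x_1=0\}$. Then $c(x,\bar x)=1/|x_1|$. For $\lambda\ge1$, a set on which $v+\lambda\,\mathrm{id}$ is monotone must omit $x$ or $\bar x$ whenever $0<|x_1|<1/\lambda$. Its complement therefore has measure at least $\mu(\Omega)/(2\lambda)$. So the rate in Theorem 3.1 is optimal.

The smooth fields $v_\varepsilon=-x_1(x_1^2+\varepsilon^2)^{-1/2}e_1$ satisfy $\|h\|_1\le2^n$. Each of their openings satisfies $g(x)+g(\bar x)\ge(x_1^2+\varepsilon^2)^{-1/2}$ almost everywhere. Thus the norm estimate in Theorem 3.2 fails for $p=1$.

Theorem 3.2 extends the logarithmic estimate of Crippa and De Lellis [7] from Sobolev fields to fields whose symmetric gradient is only bounded above. The passage from (1.1) to the estimate follows [7, 17].

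**Corollary 3.1.** *Let $1<p<\infty$ and $p'=p/(p-1)$. Let $u_t(x)$ be a Borel field and $h_t(x)\ge0$ a Borel function on $[0,1]\times\mathbb R^n$. Suppose that, for almost every $t$, the field $u_t$ is locally integrable and $Eu_t\le h_tI$. Let $X,Y$ be random absolutely continuous solutions of $\dot x=u_t(x)$ on one probability space. Assume that $X_t,Y_t$ have densities $\rho_t,\sigma_t$, that $h_t\in L^p$ for almost every $t$, and that*

$$A:=\int_0^1\|h_t\|_p\big(\|\rho_t\|_{p'}+\|\sigma_t\|_{p'}\big)\,dt<\infty.$$

*Then, for every $\delta>0$,*

$$\mathbb E\sup_{0\le t\le1}\log\frac{\delta^2+|X_t-Y_t|^2}{\delta^2+|X_0-Y_0|^2}\le2C_{n,p}A.$$

*In particular, if $X_0=Y_0$ almost surely, then $X=Y$ almost surely.*

*Proof.* The time derivative of the logarithm is at most $2k_t(X_t,Y_t)$, where

$$k_t(x,y):=\frac{\langle u_t(x)-u_t(y),x-y\rangle_+}{|x-y|^2},\qquad k_t(x,x):=0.$$

This function is jointly Borel. For almost every fixed $t$, apply Theorem 3.2 to $-u_t$. Since $X_t$ and $Y_t$ have densities, Hölder's inequality gives

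$$\mathbb E\,k_t(X_t,Y_t)\le C_{n,p}\|h_t\|_p\big(\|\rho_t\|_{p'}+\|\sigma_t\|_{p'}\big).$$

Integrate in $t$. The last assertion follows by letting $\delta\to0$. $\square$

## 4. Abstract subdifferentials

Let $f:\Omega\to\mathbb R$ be continuous. As in [3, 19], its abstract subdifferential and the affine counterpart of this set are

$$\partial_Lf(x):=\{l\in L:\ l(y)-l(x)\le f(y)-f(x)\ \text{ for all }y\in\Omega\},$$

$$\mathcal Df(x):=\{l-l(x):\ l\in\partial_Lf(x)\}.$$

Let $\Theta_f(x)$ be the infimum of the openings of the elements of $\partial_Lf(x)$, with $\inf\emptyset=+\infty$. Since $f$ is locally bounded, subgradients with bounded opening have locally bounded gradients. Hence the infimum is attained when it is finite, and $\Theta_f$ is lower semicontinuous.

### 4.1. Maximal elements

The function $\Theta_f$ describes the maximal elements of $\mathcal Df(x)$ for the pointwise order. Indeed, suppose that $l\in\partial_Lf(x)$ has opening at most $k\in\mathbb N$. Then $\nabla l(x)+2kx$ is a subgradient at $x$ of the convex envelope of $f+k|\cdot|^2$. This envelope is differentiable almost everywhere. So, for almost every $x$ with $\Theta_f(x)<\infty$, all elements of $\partial_Lf(x)$ have the same gradient $v(x)$ at $x$, and

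$$\mathcal Df(x)=\big\{\langle v(x),\cdot-x\rangle-a|\cdot-x|^2:\ a\ge\Theta_f(x)\big\}. \tag{4.1}$$

This set has a greatest element, whose opening is $\Theta_f(x)$.

**Theorem 4.1.** *Let $f:\Omega\to\mathbb R$ be continuous and let $\max\{1,n/2\}<p\le\infty$. The following statements are equivalent.*

(a) *$D^2f\ge-hI$ for some nonnegative $h\in L^p(\Omega)$.*

(b) *For almost every $x$ the set $\mathcal Df(x)$ has a greatest element, and its opening $\Theta_f$ belongs to $L^p(\Omega)$.*

*Under (b), one can take $h=2\Theta_f$. Under (a), $\|\Theta_f\|_p\le C'_{n,p}\|h\|_p$, where $C'_{n,p}$ depends only on $n$ and $p$.*

We again start with the smooth case. Here there is no freedom to choose a measure preserving matching, and many segments may end at one point. This is the reason for the exponent $n/2$.

**Proposition 4.1.** *Let $K$ be a compact convex set with nonempty interior, and let $f$ be smooth near $K$. Let $h$ be the negative part of the least eigenvalue of $D^2f$. For $\max\{1,n/2\}<r<\infty$ and $\lambda>0$, there is a compact set $G\subset K$ such that*

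$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle-\lambda|y-x|^2\qquad(x\in G,\ y\in K)$$

*and*

$$|K\setminus G|\le\Big(1+\frac2rB^{r-1}\Big)\lambda^{-r}\int_Kh^r,\qquad B:=\frac{r-1}{2r-n}.$$

*Proof.* In this proof put

$$c(x,y):=-\frac{f(y)-f(x)-\langle\nabla f(x),y-x\rangle}{|y-x|^2}.$$

Taylor's formula gives

$$c(x,y)\le\int_0^1(1-s)h(x_s)\,ds. \tag{4.2}$$

Let $g_0:=\max\{\lambda,h\}$ and

$$g(x):=\max\Big\{g_0(x),\ \sup_{y\in K\setminus\{x\}}c(x,y)\Big\}.$$

By (4.2), $c(x,y)<g_0(x)$ when $|x-y|$ is smaller than a fixed positive number. We may therefore cut $c$ off near the diagonal, as in Lemma 3.2, without changing $g$. So $(F_2)$ applies to $g$, and the supremum is attained wherever $g>g_0$. For each $x\in K$, the function

$$\phi_x(z):=f(x)+\langle\nabla f(x),z-x\rangle-g(x)|z-x|^2$$

is a minorant of $f$ on $K$.

Let $D$ be the set of interior points where $g>g_0$ and $g$ is differentiable. For $x\in D$ there is $y\in K\setminus\{x\}$ with $\phi_x(y)=f(y)$. Put

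$$d:=y-x,\qquad w:=\nabla g(x),\qquad S:=D^2f(x)+2g(x)I\ge g(x)I.$$

The function $x'\mapsto\phi_{x'}(y)$ has a maximum at $x$. Differentiating gives

$$w=Sd/|d|^2. \tag{4.3}$$

Thus $y=:\tau(x)$ is unique, and $\tau$ is countably Lipschitz. Define $\Psi(x,s):=(x_s,g(x))$ on $D\times(0,1)$.

We first show that $\Psi$ takes each value at most twice. Suppose that $\Psi(x,s)=\Psi(x',s')$. The two openings agree, so $\phi_x-\phi_{x'}$ is affine. It is nonnegative on $[x,\tau(x)]$ and nonpositive on $[x',\tau(x')]$. These segments have a common point in their relative interiors, so the function vanishes on both. In particular, $\phi_x(x')=f(x')$. Hence $x'\in\{x,\tau(x)\}$, and $x'$ determines $s'$.

Next we estimate the Jacobian. For $x,x'\in D$ we have

$$(\phi_{x'}-\phi_x)(\tau(x'))-(\phi_{x'}-\phi_x)(\tau(x))\ge0.$$

This is the $L$-monotonicity of the abstract subdifferential. Expand it to second order at a density point $x$ of a Lipschitz piece of $\tau$ where $\tau$ is differentiable. We obtain

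$$S(\xi,D\tau\,\xi)-2\langle w,\xi\rangle\langle d,D\tau\,\xi\rangle\ge0\qquad(\xi\in\mathbb R^n). \tag{4.4}$$

Let $W:=\{\xi:\langle w,\xi\rangle=0\}$. By (4.3), the projection $P$ onto $W$ along $d$ is orthogonal for the scalar product $S$. By (4.4), the map $M:=PD\tau|_W$ satisfies $S(\xi,M\xi)\ge0$ on $W$. Therefore $(1-s)I+sM$ multiplies every $S$-length in $W$ by at least $1-s$.

The matrix of $D\Psi$ is

$$\begin{pmatrix}(1-s)I+sD\tau&d\\ w^T&0\end{pmatrix}.$$

Computing its determinant in the decomposition $\mathbb R^n=W\oplus\mathbb Rd$ gives

$$|\det D\Psi|=\langle w,d\rangle\,\big|\det\big((1-s)I+sM\big)\big|\ge g(x)(1-s)^{n-1}. \tag{4.5}$$

For $x\in D$ we have $g(x)=c(x,\tau(x))$. Since $r>\max\{1,n/2\}$,

$$\int_0^1(1-s)^{(r-n+1)/(r-1)}\,ds=B<\infty.$$

Thus (4.2) and Hölder's inequality give

$$g(x)^r\le B^{r-1}\int_0^1(1-s)^{n-1}h(x_s)^r\,ds.$$

By (4.5) and $(F_3)$,

$$|D|\le B^{r-1}\int_D\int_0^1\frac{h(x_s)^r}{g(x)^{r+1}}\,|\det D\Psi|\,ds\,dx\le\frac{2B^{r-1}}{r\lambda^r}\int_Kh^r.$$

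Take $G:=\{g=\lambda\}$. Up to a null set, its complement in $K$ is contained in $D\cup\{h>\lambda\}$. The result follows. $\square$

*Proof of Theorem 4.1.* Assume (b). For almost every $x$, every unit vector $e$, and every $t$ with $x\pm te\in\Omega$,

$$f(x+te)+f(x-te)-2f(x)\ge-2\Theta_f(x)t^2.$$

Dividing by $t^2$ and letting $t\to0$ in the sense of distributions gives $D^2f\ge-2\Theta_fI$.

Assume (a). If $p=\infty$, then $f+\frac12\|h\|_\infty|\cdot|^2$ is convex, so $\Theta_f\le\frac12\|h\|_\infty$. Let $p<\infty$, and fix $r$ with $\max\{1,n/2\}<r<p$.

Consider first a continuous $\tilde f$ with $D^2\tilde f\ge-\tilde hI$, where $0\le\tilde h\in L^r(\Omega)$. Apply Proposition 4.1 to mollifications $\tilde f_k$ on an exhaustion $K_k$ of $\Omega$, obtaining sets $G_k$. Suppose that $x$ belongs to infinitely many $G_k$. Along these indices the gradients $\nabla\tilde f_k(x)$ are bounded, by the supporting inequalities and local uniform convergence. Passing to a limit gives $\Theta_{\tilde f}(x)\le\lambda$. By Fatou's lemma,

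$$|\{\Theta_{\tilde f}>\lambda\}|\le C\lambda^{-r}\int_\Omega\tilde h^r,\qquad C:=1+\tfrac2rB^{r-1}.$$

Now take $\tilde f:=f+\frac\lambda2|\cdot|^2$ and $\tilde h:=(h-\lambda)_+$. Since $\Theta_f\le\Theta_{\tilde f}+\lambda/2$, we get

$$|\{\Theta_f>2\lambda\}|\le C\lambda^{-r}\int_{\{h>\lambda\}}h^r.$$

Multiplying by $p\,2^p\lambda^{p-1}$ and integrating in $\lambda$ yields

$$\int_\Omega\Theta_f^p\le\frac{C\,p\,2^p}{p-r}\int_\Omega h^p.$$

In particular, $\Theta_f$ is finite almost everywhere, and (4.1) gives (b). $\square$

**Example 4.1.** The norm estimate in Theorem 4.1 fails for $1\le p\le\max\{1,n/2\}$.

For $p=1$, take $f_\varepsilon=-(x_1^2+\varepsilon^2)^{1/2}$ on $(-1,1)^n$. Then $\|h\|_1\le2^n$. Testing the subgradient inequality at the reflected point gives $\Theta_{f_\varepsilon}(x)\ge\frac12(x_1^2+\varepsilon^2)^{-1/2}$ for $x_1\neq0$. So $\|\Theta_{f_\varepsilon}\|_1\to\infty$.

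For $n\ge3$, let $\Omega=B(0,2)$. Choose a smooth $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put

$$f_k(x):=-\chi\big(k^{-1}\log(1/|x|)\big),\qquad f_k(0):=-1.$$

Then $\int|D^2f_k|^{n/2}=O(k^{1-n/2})$, so $\|D^2f_k\|_p\to0$ for every $p\le n/2$. However, $f_k$ vanishes outside the unit ball. Testing at the origin gives $\Theta_{f_k}(x)\ge1/4$ for $1<|x|<2$.

Theorem 4.1 also measures the distance from $f$ to its convex envelope $\operatorname{co}f$, the supremum of its affine minorants on $\Omega$.

**Corollary 4.1.** *Let $\Omega$ be bounded, let $f$ be continuous, and let $p>\max\{1,n/2\}$. If $D^2f\ge-hI$ with $0\le h\in L^p(\Omega)$, then*

$$\|f-\operatorname{co}f\|_p\le C'_{n,p}\,(\operatorname{diam}\Omega)^2\,\|h\|_p.$$

*Proof.* At a point $x$ where (4.1) holds, the function

$$f(x)+\langle v(x),\cdot-x\rangle-\Theta_f(x)(\operatorname{diam}\Omega)^2$$

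is an affine minorant of $f$. Hence $0\le f(x)-\operatorname{co}f(x)\le\Theta_f(x)(\operatorname{diam}\Omega)^2$. Apply Theorem 4.1. $\square$

The last example shows how the one-sided estimates differ from the two-sided ones.

**Example 4.2.** Let $n\ge2$ and $\Omega=(-1,1)^n$, and write $x=(x_1,x')$. Take a smooth function $\chi$ supported in the unit ball of $\mathbb R^{n-1}$, with $\chi(0)=1$. Put

$$f_\delta(x):=\Lambda|x'/\delta|^2-x_1^2\,\chi(x'/\delta).$$

In the variables $(x_1,x'/\delta)$ one sees that, for a large constant $\Lambda$ independent of $\delta$,

$$D^2f_\delta\ge-\Lambda\,\mathbf 1_{\{|x'|\le\delta\}}\,e_1\otimes e_1 .$$

Theorem 4.1 gives $\|\Theta_{f_\delta}\|_p\to0$ as $\delta\to0$ for $\max\{1,n/2\}<p<\infty$. Theorem 3.2 gives openings for $\nabla f_\delta$ that tend to zero in $L^p$ for $1<p<\infty$. The full Hessian has size $\delta^{-2}$, so the two-sided estimates yield neither conclusion.

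On the other hand, $f_\delta(x_1,0)=-x_1^2$, and so $f_\delta(0)-\operatorname{co}f_\delta(0)\ge1$. Thus, for $n\ge2$ and finite $p$, the norm on the left-hand side of Corollary 4.1 cannot be replaced by the supremum norm.
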